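# LOGARITHMIC LAST-ITERATE RATES FOR THE VARIATIONAL INCLUSION AND THE SPLIT FIXED POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

*We study the residual of the $N$-th iterate of the Zhao–Yin algorithm for a variational inclusion and a split fixed point problem with Lipschitz pseudocontractive operators in Hilbert spaces. Suppose that a solution exists, that the relaxation parameters are constant, and that the viscosity coefficients are zero or proportional to $(n+1)^{-a}$ with $0<a\le1$. We prove that the worst-case residual lies between two negative powers of $\log N$. Thus a dimension-free rate exists, but it is not polynomial. The same holds for the constant-step extragradient method applied cyclically to two or more Lipschitz monotone operators with a common zero. For the corresponding cyclic hybrid proximal extragradient method with relative error $\delta\in(0,1)$, we find the exact worst-case order, $(\log N)^{-\log_2(1/\delta)}$.*

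**Keywords:** Variational inclusion, split fixed point, pseudocontractive operator, extragradient method, last-iterate rate.

**MSC2020:** 47J25, 47H05, 47H09, 65J15.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces. We are concerned with the problem of finding $x\in H_1$ such that

$$0\in f(x)+g(x),\qquad x=\psi(x),\qquad Ax=\varphi(Ax). \tag{1}$$

Here $f$ is maximal monotone, $g$ is inverse strongly monotone, $A:H_1\to H_2$ is bounded and linear, and $\psi,\varphi$ are Lipschitz pseudocontractive operators. We write $\Gamma$ for the solution set. For a fixed step $\sigma>0$, the quality of a point is measured by its residual

$$\operatorname{Res}(x)=\|x-(I+\sigma f)^{-1}(x-\sigma g(x))\|+\|x-\psi(x)\|+\|Ax-\varphi(Ax)\|.$$

The last two conditions in (1) form the split fixed point problem. Censor and Segal [4] treated it for directed operators, Moudafi [15] for demicontractive operators, and Yao, Liou and Yao [21] for quasi-pseudocontractive operators. Zhao and Yin [22] solved (1) by combining a forward–backward step, two Ishikawa steps [7] and the viscosity step of Marino and Xu [12]. They proved strong convergence, without an estimate for the accuracy of a given iterate.

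For a single operator, several estimates are known. Körnlein and Kohlenbach [9] obtained residual rates for Bruck's iteration. Leuştean, Radu and Sipoş [11] obtained rates of metastability for Ishikawa's iteration on compact sets. The Ishikawa step is closely related to Korpelevich's extragradient step [10]. For the latter, Golowich et al. [5] proved that the last-iterate residual has order $N^{-1/2}$ under an additional smoothness assumption. Gorbunov, Loizou and Gidel [6] removed that assumption, and Cai, Oikonomou and Zheng [3] allowed constraints; see also [19, 20]. Monteiro and Svaiter [14] proved an $O(N^{-1/2})$ bound for the best iterate of the hybrid proximal extragradient (shortly, HPE) method of Solodov and Svaiter [18]. Slow last iterates were found by Cai et al. [2] for a different family of methods, which includes optimistic multiplicative weights.

These results do not cover the last iterate when steps for different operators are composed. An Ishikawa or extragradient step need not be nonexpansive, so the theory of averaged operators does not apply either. We are not aware of an earlier uniform rate in this situation.

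The purpose of this paper is to show that, for constant relaxation parameters and solvable problems, such a rate exists and is logarithmic.

(i) Let $\varphi,\psi$ be $L$-Lipschitz with $L>1$, let both Ishikawa steps have inner parameter $\eta$, and let the viscosity coefficients be $\lambda_0(n+1)^{-a}$ with $0\le\lambda_0<1$, $0<a\le 1$. Then the worst-case residual of the algorithm of [22] lies between two negative powers of $\log N$. Both exponents differ from $\log_2(1/\eta)$ by at most a constant depending only on $L$ (Theorems 3.1 and 3.2).

(ii) For the cyclic HPE method with at least two operators and relative error $\delta\in(0,1)$, the exact worst-case order is $(\log N)^{-\log_2(1/\delta)}$ (Theorem 3.3).

(iii) For the cyclic extragradient method with at least two monotone $1$-Lipschitz operators and step $\eta\in(0,1)$, the exponent is $\log_2(1/\eta)$ up to an absolute additive constant (Theorem 3.4).

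The upper and lower bounds describe the same mechanism. Call a sum of squared residuals an energy. Of the energy spent during $M$ iterations, a fraction of about $\delta^2$, and no more, can be stored and released during roughly $\sqrt M$ iterations. This can be repeated about $\log_2\log N$ times.

## 2. Preliminaries

When a quantity is evaluated at two points or two indices, $\Delta$ denotes the difference of its two values. The letters $c,C$ denote positive constants which may change from line to line. We write $\ell^2=\ell^2(\mathbb Z;\mathbb R)$ and regard complex Hilbert spaces as real ones.

**Definition 2.1.** *An operator $S$ on a Hilbert space is pseudocontractive if $I-S$ is monotone. Its Ishikawa operator with parameters $\alpha,\eta$ is*

$$S_{\alpha,\eta}(x)=(1-\alpha)x+\alpha S\big((1-\eta)x+\eta S(x)\big).$$

*An operator $g$ is $\omega$-inverse strongly monotone if $\langle\Delta g,\Delta x\rangle\ge\omega\|\Delta g\|^2$ for all pairs of points.*

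**Lemma 2.1** ([1, 13]). *(i) Every monotone subset of $H\times H$ is contained in the graph of a maximal monotone operator. The resolvents of maximal monotone operators are exactly the firmly nonexpansive maps $H\to H$.*

*(ii) Let $f$ be maximal monotone, let $g$ be $\omega$-inverse strongly monotone and let $0<\sigma<2\omega$. The fixed points of $U=(I+\sigma f)^{-1}(I-\sigma g)$ are the zeros of $f+g$. Moreover, $\|\Delta U\|^2\le\|\Delta x\|^2-c_0\|\Delta x-\Delta U\|^2$, where $c_0>0$ depends only on $\sigma/\omega$.*

The next lemma is a two-point form of the estimate used in [7, 21, 22].

**Lemma 2.2.** *Let $S$ be $L$-Lipschitz and pseudocontractive, and let $0<\alpha\le\eta<1/2$. Put $F=I-S$ and $e(x)=S(x)-S(x-\eta F(x))$. Then $\|e(x)\|\le\eta L\|F(x)\|$ and*

$$\|\Delta S_{\alpha,\eta}\|^2\le\|\Delta x\|^2-\alpha\eta(1-2\eta)\|\Delta F\|^2+\alpha\eta\|\Delta e\|^2 .$$

*Proof.* The bound on $e$ is immediate. Let $w=x-\eta F(x)$ and $G=x-S(w)$. Then $S_{\alpha,\eta}(x)=x-\alpha G$ and $G=\eta F(x)+F(w)=F(x)+e(x)$. Since $F$ is monotone,

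$$\langle\Delta G,\Delta x\rangle\ge\langle\Delta F(w),\Delta w+\eta\Delta F(x)\rangle\ge\eta\langle\Delta G-\eta\Delta F(x),\Delta F(x)\rangle .$$

Expanding $\|\Delta x-\alpha\Delta G\|^2$ and using $\alpha^2\le\alpha\eta$ gives the result. □

All our upper bounds come from the following lemma. Comparing an iterate with other iterates is a familiar device in last-iterate analysis [17]. Here we compare the whole sequence with many of its translates.

**Lemma 2.3.** *Let $\delta\in(0,1)$, $K\ge1$, and let $\Lambda\ge2$ be an integer. Suppose that the Hilbert space sequences $x_n,r_n,e_n$ satisfy, for $|n|,|n'|\le\Lambda$,*

(a) $\|x_{n+1}-x_{n'+1}\|^2\le\|x_n-x_{n'}\|^2-\|r_n-r_{n'}\|^2+\|e_n-e_{n'}\|^2+K\Lambda^{-2}$;

(b) $\|e_n\|\le\delta\|r_n\|$ *and* $\|x_{n+1}-x_n\|\le K(\|r_n\|+\Lambda^{-1})$;

(c) $\sum_{|n|\le\Lambda}\|r_n\|^2\le K$.

*Then $\|r_0\|\le C(\log\Lambda)^{-\log_2(1/\delta)}$, where $C$ depends only on $\delta$ and $K$.*

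*Proof.* Put $E(m)=\sum_{|n|\le m}\|r_n\|^2$. Take integers $m\ge0$ and $k\ge2$, and set $w=2m+1$ and $M=2k^3w^2$. We claim that, if $M\le\Lambda$, then

$$E(m)\le(\delta^2+Ck^{-1/2})E(M)+C/\Lambda. \tag{2}$$

Divide $[-M,-M/2)$ into $k^2w$ blocks of length $kw$. On one of them, starting at $n_0$ say, the sum of $\|r_n\|^2$ is at most $E(M)/(k^2w)$. By (b) and the Cauchy–Schwarz inequality,

$$\|x_{n_0+\ell}-x_{n_0}\|^2\le2K^2\big(E(M)/k+1/\Lambda\big),\qquad 1\le\ell\le kw.$$

Summing (a) over the pairs $(n,n+\ell)$, we obtain

$$\sum_{n=n_0}^{M-\ell}\|r_{n+\ell}-r_n\|^2\le\sum_{n=n_0}^{M-\ell}\|e_{n+\ell}-e_n\|^2+C\big(E(M)/k+1/\Lambda\big). \tag{3}$$

We add (3) for $\ell=|i-i'|w$ over all ordered pairs $i\ne i'$ in $\{1,\dots,k\}$.

Let $\tilde e$ equal $e$ on $[n_0,M]$ and zero elsewhere, and let $\tilde e^{\,i}$ be its translate by $iw$. The sums on the right of (3) add up to at most

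$$\sum_{i,i'}\|\tilde e^{\,i}-\tilde e^{\,i'}\|^2=2k^2\|\tilde e\|^2-2\Big\|\sum_i\tilde e^{\,i}\Big\|^2\le2k^2\delta^2E(M).$$

Let $E_j$ be the sum of $\|r_n\|^2$ over $[-m,m]+jw$. For $|j|<k$ these intervals are disjoint and lie in $[n_0,M]$. When $\ell=jw$, we keep on the left of (3) only the terms with $|n|\le m$ or $|n+\ell|\le m$. Their sum is at least

$$2E(m)-2\sqrt{E(M)}\big(\sqrt{E_j}+\sqrt{E_{-j}}\big).$$

Each $j$ occurs at most $2k$ times, and $\sum_{|j|<k}\sqrt{E_j}\le\sqrt{2kE(M)}$. Hence the left sides add up to at least $2k(k-1)E(m)-4k\sqrt{2k}\,E(M)$. Dividing by $2k^2$ proves (2).

Now let $m_0=0$ and $m_{j+1}=2\cdot8^{j+1}(2m_j+1)^2$. Then $\log(2m_j+1)\le C2^j$. Let $J$ be the last index with $m_J\le\Lambda$, so that $2^J\ge c\log\Lambda$. Applying (2) with $k=2^{j+1}$ gives

$$E(m_j)\le\delta^2(1+C2^{-j/2})E(m_{j+1})+C/\Lambda,\qquad j<J.$$

The product of the factors $1+C2^{-j/2}$ converges. Therefore $\|r_0\|^2\le C\delta^{2J}+C/\Lambda$, which proves the lemma. □

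The remaining lemmas serve the lower bounds. In the next one, $Q$ moves one step backward in time, $s$ supplies energy, $p$ stores it and $\rho$ releases it. Put $a_M(k)=\sqrt{2/M}\,e^{-k/M}$.

**Lemma 2.4.** *Let $M$ be sufficiently large, $\varepsilon=1/\log M$ and $m=\sqrt M(\log M)^3$. There are a closed subspace $\mathcal B\subset\ell^2$ and linear maps $Q:\mathcal B\to\mathcal B$, $p,s:\mathcal B\to\ell^2$, $\rho:\mathcal B\to\mathbb R$, of norm at most $2$, such that for all $\xi\in\mathcal B$,*

$$\langle p(Q\xi)-p(\xi),p(\xi)\rangle\ge\|\rho(\xi)\|^2-\|s(\xi)\|^2, \tag{4}$$

$$\|Q\xi-\xi\|\le\varepsilon\|s(\xi)\|,\qquad\|\xi\|^2\le M\|s(\xi)\|^2,\qquad\|Q\xi\|\le e^{-1/M}\|\xi\|. \tag{5}$$

*Moreover, for an absolute constant $C_1$, some $\xi^*\in\mathcal B$ with $\|\xi^*\|\le2$ satisfies*

$$\rho(Q^k\xi^*)\ge a_m(k),\qquad\|s(Q^k\xi^*)\|\le(1+C_1\varepsilon)\,a_M(k+1),\qquad k\ge0. \tag{6}$$

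*Proof.* Put $\varsigma=\varepsilon/\sqrt M$. Let $\mathcal B$ consist of the real sequences whose Fourier transform on $[-\pi,\pi]$ vanishes outside $[-\varsigma,\varsigma]$. Define

$$(Q\xi)(l)=e^{-1/M}\xi(l-1),\quad p(\xi)=\sqrt2\,\xi\,\mathbf 1_{\{l\ge1\}},\quad\rho(\xi)=\xi(0),\quad s(\xi)=\sqrt{2/M+\varsigma^2}\;\xi .$$

Plancherel's theorem gives $\|\xi(\cdot-1)-\xi\|\le\varsigma\|\xi\|$. Hence $\|Q\xi-\xi\|\le(\varsigma+1/M)\|\xi\|$, and (5) follows for large $M$. Next,

$$2\sum_{l\ge1}\big(\xi(l-1)-\xi(l)\big)\xi(l)=\xi(0)^2-\sum_{l\ge1}\big(\xi(l-1)-\xi(l)\big)^2\ge\xi(0)^2-\varsigma^2\|\xi\|^2 .$$

Multiplying $\xi(l-1)$ by $e^{-1/M}$ changes the left side by at most $2\|\xi\|^2/M$. This proves (4).

Let $1/m'=1/m-1/M$. Put $\xi^0(l)=\sqrt{2/m}\,e^{l/m'}$ for $l\le\varepsilon m$, and $\xi^0(l)=0$ otherwise. Then

$$\|\xi^0\|^2\le e^{2\varepsilon}(m'+2)/m\le1+C\varepsilon .$$

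Consider the Fejér sequence $k_\varsigma(l)=(1-\cos\varsigma l)/(\pi\varsigma l^2)$, with $k_\varsigma(0)=\varsigma/(2\pi)$. It is nonnegative, has sum $1$, and has Fourier transform $(1-|\cdot|/\varsigma)_+$. Its mass on $|l|>\varepsilon m$ is at most $C/(\varsigma\varepsilon m)=C\varepsilon$. Thus $k_\varsigma*\xi^0$ belongs to $\mathcal B$, has norm at most $\|\xi^0\|$, and satisfies

$$(k_\varsigma*\xi^0)(l)\ge(1-C\varepsilon)e^{-\varepsilon}\xi^0(l),\qquad l\le0.$$

A suitable multiple $\xi^*$ of it therefore has $\|\xi^*\|\le1+C\varepsilon$ and $\xi^*(l)\ge\xi^0(l)$ for $l\le0$. Since $\rho(Q^k\xi^*)=e^{-k/M}\xi^*(-k)$ and $\|Q^k\xi^*\|=e^{-k/M}\|\xi^*\|$, we obtain (6). □

**Lemma 2.5.** *Fix $\delta,\varepsilon\in(0,1)$. For every sufficiently large $M$ there are $J\ge1$, a Hilbert space $\mathcal E$, a vector $\xi^*\in\mathcal E$ and linear maps*

$$Q:\mathcal E\to\mathcal E,\qquad p,\ s=(s_j)_{j=1}^J:\mathcal E\to(\ell^2)^J,\qquad\rho=(\rho_j)_{j=1}^J:\mathcal E\to\mathbb R^J$$

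*of norm at most $2$ which satisfy* (4) *and* (5). *For all $k\ge0$ the numbers $\rho_j(Q^k\xi^*)$ are positive, and*

$$\|s_1(Q^k\xi^*)\|\le\delta\sqrt{2/M},\qquad\|s_{j+1}(Q^k\xi^*)\|\le\delta\min\{\rho_j(Q^k\xi^*),\rho_j(Q^{k+1}\xi^*)\}\quad(j<J). \tag{7}$$

*Finally, with constants depending only on $\delta$ and $\varepsilon$,*

$$\|\xi^*\|\le C,\qquad\min\{\rho_J(\xi^*),\rho_J(Q\xi^*)\}\ge c(\log M)^{-\log_2(1/\delta)}. \tag{8}$$

*Proof.* Fix a large $M_*\ge e^{1/\varepsilon}$ and let $M>M_*$. Put $M_0=M$ and $M_{j+1}=\sqrt{M_j}(\log M_j)^3$. Let $J$ be the first index with $M_J\le M_*$. For $j<J$, the numbers $l_j=\log M_j$ satisfy

$$l_{j+1}=\frac{l_j}2\Big(1+\frac{6\log l_j}{l_j}\Big)\le\frac23l_j .$$

Hence $\sum_{j<J}(\log l_j)/l_j\le C$. It follows that $1\le l_J\le C2^{-J}l_0$, so $2^J\le C\log M$.

Take the direct sum, over $j=1,\dots,J$, of the spaces and maps given by Lemma 2.4 for $M_{j-1}$. Properties (4) and (5) pass to the sum. Let $\xi_j^*$ be the corresponding vectors, and put

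$$\xi^*=(A_j\xi_j^*)_{j=1}^J,\qquad A_0=1,\qquad A_j=\frac{\delta A_{j-1}}{1+C_1/l_{j-1}} .$$

By (6),

$$\rho_j(Q^k\xi^*)\ge A_ja_{M_j}(k),\qquad\|s_j(Q^k\xi^*)\|\le\delta A_{j-1}a_{M_{j-1}}(k+1),$$

which gives (7). Since $c\delta^j\le A_j\le\delta^j$, $1\le M_J\le M_*$ and $2^J\le C\log M$, we also get (8). □

We finally construct a monotone operator whose Ishikawa and extragradient steps expand certain directions inside a cone. The logarithmic cutoff adapts a known idea from elasticity: a small strain permits a large change of rotation across many scales [8].

**Lemma 2.6.** *Let $0<b\le1/100$, $\vartheta=e^{-16/b}$ and $Z=\mathbb C\times\ell^2(\mathbb Z;\mathbb C)$. There is a monotone, positively homogeneous, $11b$-Lipschitz operator $F:Z\to Z$ with $\|F(u,0)\|\ge b|u|/2$ and with the following property. Let $\eta\in(0,1)$, $\iota\in\{0,1\}$, $\theta_0=1+i\eta b/4$ and*

$$G_\iota(z)=\iota\eta F(z)+F(z-\eta F(z)).$$

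*Then there are $\theta,\zeta\in\mathbb C$ such that*

$$G_\iota(\rho\theta_0,s)=(\rho\theta,\zeta s)\quad\text{whenever }\rho>0\text{ and }\|s\|\le\vartheta\eta b\rho/4, \tag{9}$$

$$\operatorname{Re}(\theta\bar\theta_0)\le2\eta b^2,\qquad\operatorname{Re}\zeta\le-9\eta b^2,\qquad|\theta|\le3b,\qquad|\zeta|\le1. \tag{10}$$

*If $\iota=0$, then also $|\theta|^2,|\zeta|^2\le2b^2$.*

*Proof.* For $z=(u,s)$ write $t=\operatorname{Im}u$. Let $P$ be the projection onto the closed convex cone $\{(it,s):\|s\|\le t\}$. Then $Pz=(it,s)$ if $\|s\|\le t$, and $Pz=0$ if $\|s\|\le-t$. Put $\chi(z)=0$ if $t\le\|s\|$, and otherwise put

$$\chi(z)=\min\Big\{1,\frac b{16}\log\frac t{\|s\|}\Big\},$$

with value $1$ when $s=0$. Define

$$F(z)=b^2Pz+ib\big(u,(1-11\chi(z))s\big).$$

This operator is continuous and positively homogeneous, and $\|F(u,0)\|\ge(b-b^2)|u|$.

A line segment splits into finitely many pieces, on each of which either $\chi$ is constant or $\vartheta t<\|s\|<t$. On a piece of the first kind, $F$ is the sum of $b^2P$ and a skew linear map of norm at most $10b$. On a piece of the second kind, differentiation along the segment gives

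$$11b|\chi'|\,\|s\|\le\frac{11b^2}{16}(|t'|+\|s'\|)\le b^2\big(t'^2+\|s'\|^2\big)^{1/2}.$$

Consequently

$$\langle F',z'\rangle\ge b^2(t'^2+\|s'\|^2)-11b|\chi'|\,\|s\|\,\|s'\|\ge0,\qquad\|F'\|\le(10b+2b^2)\|z'\|.$$

Thus $F$ is monotone and $11b$-Lipschitz.

Let $z=(\rho\theta_0,s)$ be as in (9). Then $\chi(z)=1$ and $F(z)=(\rho\theta_1,\zeta_1s)$, where

$$\theta_1=ib\theta_0+ib^2\operatorname{Im}\theta_0,\qquad\zeta_1=b^2-10ib .$$

The first coordinate of $w=z-\eta F(z)$ has imaginary part at most $-3\eta b\rho/4$, while the second has norm at most $\eta b\rho/2$. Hence $F(w)=ibw$, and (9) holds with

$$\theta=ib\theta_0+\eta(\iota-ib)\theta_1,\qquad\zeta=ib+\eta(\iota-ib)\zeta_1 .$$

We have $\operatorname{Re}\zeta=(\iota-10)\eta b^2$ and

$$\operatorname{Re}(\theta\bar\theta_0)\le\eta b^2(\operatorname{Im}\theta_0)^2+\eta b|\theta_1||\theta_0|\le2\eta b^2.$$

The bounds on $|\theta|$ and $|\zeta|$ follow from the same formulas and $b\le1/100$. □

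## 3. Main results

Throughout this section, $f:H_1\to2^{H_1}$ is maximal monotone and $g$ is $\omega$-inverse strongly monotone. The operators $\varphi:H_2\to H_2$ and $\psi:H_1\to H_1$ are pseudocontractive, with Lipschitz constants $L_1,L_2\ge1$. The operator $\Phi$ is a $\kappa$-contraction of $H_1$, and $B$ is bounded and self-adjoint with $B\ge\varpi I$ and $\varpi>\kappa$. With constant relaxation parameters, the method of [22] reads as follows.

**Algorithm 3.1.** *Starting from $x_0\in H_1$, compute for $n\ge0$*

$$\begin{cases}y_n=(I+\sigma f)^{-1}(x_n-\sigma g(x_n)),\\ v_n=y_n-\mu A^*\big(Ay_n-\varphi_{\alpha,\eta}(Ay_n)\big),\\ u_n=\lambda_n\Phi(x_n)+(I-\lambda_nB)v_n,\\ x_{n+1}=\psi_{\beta,\gamma}(u_n).\end{cases}$$

**Theorem 3.1.** *Suppose that some $q\in\Gamma$ satisfies $\|x_0-q\|\le R$ and $\|\Phi(q)-Bq\|\le R$, and that*

(i) $0<\sigma<2\omega$, $\mu>0$, $\mu\|A\|^2\le1$ *and* $0\le\lambda_n\le\min\{1,1/\|B\|\}$;

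(ii) $0<\alpha\le\eta<\dfrac1{1+\sqrt{1+L_1^2}}$ *and* $0<\beta\le\gamma<\dfrac1{1+\sqrt{1+L_2^2}}$.

*For $N\ge2$ put*

$$\delta=\max\Big\{\frac{\eta L_1}{\sqrt{1-2\eta}},\frac{\gamma L_2}{\sqrt{1-2\gamma}}\Big\},\qquad\nu_N=\frac1N+\max_{N/2\le n<N}\lambda_n .$$

*Then $\delta<1$ and*

$$\operatorname{Res}(x_N)\le CR\,\big(\log(2+1/\nu_N)\big)^{-\log_2(1/\delta)}.$$

*The constant $C$ depends only on $\sigma,\omega,\mu,\alpha,\eta,\beta,\gamma,L_1,L_2,\varpi,\kappa$ and $\|B\|$. In particular, if $\lambda_n=O(n^{-a})$ for some $a>0$, the residual is $O\big(R(\log N)^{-\log_2(1/\delta)}\big)$.*

*Proof.* The bound on $\eta$ in (ii) is equivalent to $\eta^2L_1^2<1-2\eta$, and likewise for $\gamma$. Thus $\delta<1$. By scaling we may take $R=1$. Since $x_N$ does not depend on $\lambda_n$ for $n\ge N$, we set these coefficients equal to zero. Define

$$r_n=\Big(\sqrt{c_0}\,(x_n-y_n),\ \sqrt{\mu\alpha\eta(1-2\eta)}\,(I-\varphi)(Ay_n),\ \sqrt{\beta\gamma(1-2\gamma)}\,(I-\psi)(u_n)\Big),$$

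$$e_n=\Big(0,\ \sqrt{\mu\alpha\eta}\;e_\varphi(Ay_n),\ \sqrt{\beta\gamma}\;e_\psi(u_n)\Big),$$

where $e_\varphi,e_\psi$ are the maps of Lemma 2.2. Then $\|e_n\|\le\delta\|r_n\|$.

Since $\mu\|A\|^2\le1$, the second line of the algorithm satisfies, for any two inputs,

$$\|\Delta v\|^2\le\|\Delta y\|^2+\mu\big(\|\Delta\varphi_{\alpha,\eta}(Ay)\|^2-\|A\Delta y\|^2\big). \tag{11}$$

Taking $q$ as one input in Lemmas 2.1 and 2.2 and in (11), we find $\|v_n-q\|\le\|x_n-q\|$ and $\|x_{n+1}-q\|\le\|u_n-q\|$. As in [22], this gives

$$\|x_{n+1}-q\|\le\big(1-(\varpi-\kappa)\lambda_n\big)\|x_n-q\|+\lambda_n .$$

All iterates therefore stay within distance $C$ of $q$, and $\|u_n-v_n\|\le C\lambda_n$. Chaining the same inequalities along two iterations, and then along one iteration and $q$, we obtain

$$\|x_{n+1}-x_{n'+1}\|^2\le\|x_n-x_{n'}\|^2-\|r_n-r_{n'}\|^2+\|e_n-e_{n'}\|^2+C(\lambda_n+\lambda_{n'}), \tag{12}$$

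$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-(1-\delta^2)\|r_n\|^2+C\lambda_n. \tag{13}$$

Each line of the algorithm moves its input by at most $C(\|r_n\|+\lambda_n)$. By Lipschitz continuity,

$$\|x_{n+1}-x_n\|+\operatorname{Res}(x_n)\le C(\|r_n\|+\lambda_n). \tag{14}$$

Let $\Lambda=\lfloor\nu_N^{-1/2}\rfloor$. If $\Lambda<2$, the assertion follows from $\operatorname{Res}(x_N)\le C$. Otherwise $\Lambda\le\sqrt N\le N/2$, and $\lambda_n\le\Lambda^{-2}$ for $|n-N|\le\Lambda$. By (12)–(14), Lemma 2.3 applies to the sequences centered at $N$. Its conclusion and (14) prove the theorem. □

If $L_1=L_2=L$ and $\gamma\le\eta$, the exponent in Theorem 3.1 is at least $\log_2(1/\eta)-\log_2(3L)$. The next theorem matches it up to an additive constant.

**Theorem 3.2.** *For each $L>1$ there is a constant $C_L$ with the following property. Let $\sigma>0$ and $0<\mu\le1$, let condition* (ii) *hold with $L_1=L_2=L$, and let $\lambda_n=\lambda_0(n+1)^{-a}$ with $0\le\lambda_0<1$ and $0<a\le1$. For every sufficiently large $N$ there is an instance of* (1) *with $\Gamma\neq\emptyset$, $\varphi$ $L$-Lipschitz, and*

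$$g=0,\qquad\psi=I,\qquad\Phi=0,\qquad B=I,\qquad\|A\|=1,\qquad R\le2,$$

*on which Algorithm 3.1 satisfies*

$$\operatorname{Res}(x_N)\ge(\log N)^{-\log_2(1/\eta)-C_L}. \tag{15}$$

*There is also a single such instance for which* (15) *holds for infinitely many $N$.*

*Proof.* **Step 1. The spaces and the operator $\varphi$.** Put $b=\min\{1/100,(L-1)/11\}$, $\iota=1$ and $h=\mu\alpha$. For later use, this step also covers the case $b=1/100$, $\iota=0$, $h=\eta\in(0,1)$.

Apply Lemma 2.5 with $\delta=\vartheta\eta b/8$, a small $\varepsilon$ and a large $M$. Write $\xi_n=Q^{N-n}\xi^*$ for $n\le N$. Let

$$H_2=Z^{J+1},\qquad H_1=(\ell^2)^J\times H_2\times\mathbb R,$$

and let $A$ be the coordinate projection onto $H_2$. Let the operator $F$ of Lemma 2.6 act on each factor of $H_2$. In the case $\iota=1$, we take $\varphi=I-F$. It is $L$-Lipschitz and pseudocontractive, and $I-\varphi_{\alpha,\eta}=\alpha G_1$.

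With the conventions $\rho_0=0$ and $s_{J+1}=0$, define linear maps $Y,V:\mathcal E\to H_1$ by

$$Y(\xi)=\Big(3b\sqrt{h\eta}\,p(\xi),\ \big(\rho_j(\xi)\theta_0,\ 2s_{j+1}(\xi)\big)_{j=0}^J,\ 0\Big),$$

$$V(\xi)=\Big(3b\sqrt{h\eta}\,p(\xi),\ \big(\rho_j(\xi)(\theta_0-h\theta),\ 2(1-h\zeta)s_{j+1}(\xi)\big)_{j=0}^J,\ 0\Big).$$

Let $o$ and $o'$ be the vectors whose only nonzero entry is $\theta_0$, respectively $\theta_0-h\theta$, in the scalar coordinate of the factor $j=0$. Let $q=(0,0,1)$. The span of the ranges of $Y$ and $V$, the span of $o$ and $o'$, and the span of $q$ are mutually orthogonal. By (7) and (9), for all $\bar\rho\ge\sqrt{2/M}$ and $t\in\mathbb R$,

$$(I-hA^*G_\iota A)\big(Y(\xi_n)+\bar\rho o+tq\big)=V(\xi_n)+\bar\rho o'+tq. \tag{16}$$

Put $W(\xi)=V(Q\xi)-Y(\xi)$, and abbreviate $\rho=\rho(\xi)$ and $s=s(\xi)$. By (5), $\|V(Q\xi-\xi)\|\le C\varepsilon\|s\|$. Using (4) in the first coordinate and (10) in $H_2$, we get

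$$\langle W(\xi),Y(\xi)\rangle\ge h\eta b^2\big(9\|\rho\|^2-9\|s\|^2-2\|\rho\|^2+36\|s\|^2\big)-C\varepsilon(\|\rho\|^2+\|s\|^2).$$

In the case $\iota=0$, the identity $W(\xi)=(V-Y)(\xi)+V(Q\xi-\xi)$ also gives

$$\|W(\xi)\|^2\le\eta^2b^2\big(2\|\rho\|^2+8\|s\|^2\big)+C\varepsilon(\|\rho\|^2+\|s\|^2).$$

Here $C$ is absolute. Fix $\varepsilon$ so that $C\varepsilon\le h\eta b^2/4$. Then

$$\langle W(\xi),Y(\xi)\rangle\ge h\eta b^2\|s(\xi)\|^2. \tag{17}$$

Since $\|Y(\xi)\|^2\ge\|\rho\|^2+4\|s\|^2$, for $\iota=0$ we further have

$$\langle W(\xi),Y(\xi)\rangle\ge3\|W(\xi)\|^2,\qquad\|W(\xi)\|\le2\eta b\|Y(\xi)\|. \tag{18}$$

**Step 2. The orbit.** Put

$$\nu=\lambda_N+\frac1N,\qquad M=\frac1{\nu(\log N)^2},\qquad\tau=\frac\nu8,\qquad\varrho=\frac{c_1}{\log N},$$

where $c_1>0$ is a small constant. Note that $M\to\infty$ and $M\le N/(\log N)^2$. Set $\lambda_{-1}=t_{-1}=0$ and define $t_n$ by

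$$(1-\lambda_{n-1})t_{n-1}-t_n=\tau(t_n-1),\qquad0\le n\le N. \tag{19}$$

Then $0<t_n\le\tau\min\{N+1,1/\lambda_N\}\le1/2$. Moreover,

$$(1+\tau)(t_{n+1}-t_n)=(1-\lambda_n)(t_n-t_{n-1})+(\lambda_{n-1}-\lambda_n)t_{n-1}.$$

Thus $t_n$ increases, and both $t_0$ and $t_1-t_0$ are at least $c/N$. If $\lambda_0>0$, then $\lambda_{n-1}-\lambda_n\ge cN^{-2}$ for $1\le n\le N$. If $\lambda_0=0$, then $t_{n+1}-t_n=t_0(1+\tau)^{-n-1}\ge c/N$. In both cases,

$$|t_n-t_{n'}|\ge cN^{-3}\qquad(n\ne n'). \tag{20}$$

For $-1\le n\le N$ define

$$y_n=\varrho\big(Y(\xi_n)+\sqrt{2/M}\,o\big)+t_nq,\qquad v_n=\varrho\big(V(\xi_n)+\sqrt{2/M}\,o'\big)+t_nq,$$

and let $x_n=(1-\lambda_{n-1})v_{n-1}$ for $0\le n\le N$. By (16) and homogeneity, these points obey the last three lines of Algorithm 3.1.

**Step 3. The operator $f$.** We show that, for large $N$, the set

$$\{(y_n,x_n-y_n):0\le n\le N\}\cup\{(q,0)\} \tag{21}$$

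is monotone. The monotonicity product of two of its elements splits into three parts, according to the orthogonal subspaces of Step 1.

Consider the part involving $Y$ and $V$. Let $\bar\lambda=\lambda_{\lfloor N/2\rfloor}\le2\nu$, and first replace $\lambda_n$ by $\tilde\lambda_n=\lambda_{\max\{n,\lfloor N/2\rfloor\}}$. For $n'<n$ and $\xi=\xi_n-\xi_{n'}$, this part is then $\varrho^2$ times

$$\langle W(\xi),Y(\xi)\rangle-\big\langle VQ(\tilde\lambda_{n-1}\xi_n-\tilde\lambda_{n'-1}\xi_{n'}),Y(\xi)\big\rangle. \tag{22}$$

We have $|\tilde\lambda_{n-1}-\tilde\lambda_{n'-1}|\le2\bar\lambda(n-n')/N\le\bar\lambda(n-n')/M$. Also, (5) gives

$$\|\xi\|\ge\|\xi_n\|-\|\xi_{n'}\|\ge\frac{n-n'}M\|\xi_{n'}\|.$$

Hence $\|\tilde\lambda_{n-1}\xi_n-\tilde\lambda_{n'-1}\xi_{n'}\|\le2\bar\lambda\|\xi\|$. The second inner product in (22) is therefore bounded by

$$C\bar\lambda\|\xi\|^2\le C\bar\lambda M\|s(\xi)\|^2\le C(\log N)^{-2}\|s(\xi)\|^2.$$

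By (17), the expression (22) is nonnegative for large $N$. The same argument, with $\xi_{n'}$ replaced by $0$, applies to a pair involving $(q,0)$.

Returning from $\tilde\lambda$ to $\lambda$ affects only indices $n\le N/2$, for which $\|\xi_n\|\le Ce^{-N/(2M)}$. Thus, for every pair, the first part is at least $-Ce^{-(\log N)^2/2}$.

For two distinct points of the orbit, the part involving $o,o'$ is zero. By (19) and (20), the part along $q$ is $\tau(t_n-t_{n'})^2\ge cN^{-7}$.

For a point of the orbit paired with $(q,0)$, the part involving $o,o'$ is at least $-C\varrho^2/M\ge-\tau/8$ if $c_1$ is small. The part along $q$ is $\tau(1-t_n)^2\ge\tau/4$.

In each case the total is positive for large $N$. By Lemma 2.1, the set (21) lies in the graph of a maximal monotone operator, which we denote by $\sigma f$. Then $y_n=(I+\sigma f)^{-1}x_n$, so $x_0,\dots,x_N$ are the iterates of Algorithm 3.1. Also $q\in\Gamma$, $\|q\|=1$ and $\|x_0-q\|\le2$.

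**Step 4. The residual.** The last component of $Ax_N$ is

$$\big((1-\lambda_{N-1})\varrho\,\rho_J(Q\xi^*)(\theta_0-h\theta),\ 0\big).$$

Lemma 2.6 and (8) yield

$$\operatorname{Res}(x_N)\ge\|F(Ax_N)\|\ge c(\log N)^{-1-\log_2(8/(\vartheta\eta b))}.$$

This proves (15) with $C_L=2+\log_2(8/(\vartheta b))$, with a factor $c\log N$ to spare.

For the last assertion, take the instances for $N_k=2^{2^k}$ with $k$ large. Dilate the $k$-th one by the factor $1/k$ and form their Hilbert direct sum. The solutions are square summable, so the sum of the resolvents is everywhere defined and firmly nonexpansive. By Lemma 2.1 it is again a resolvent. The algorithm acts separately on each summand, and the spare factor $c\log N_k$ absorbs the loss $1/k$. □

We next show that the exponent of Lemma 2.3 is exact. The following algorithm applies the HPE step of [18], without enlargements, cyclically. Constant step sizes are absorbed into the operators.

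**Algorithm 3.2.** *Let $T_1,\dots,T_d$ be maximal monotone and let $\delta\in(0,1)$. Given $x_n$, put $x_n^0=x_n$. For $i=1,\dots,d$, choose $y_n^i$ and $v_n^i\in T_i(y_n^i)$ with*

$$\|v_n^i+y_n^i-x_n^{i-1}\|\le\delta\|y_n^i-x_n^{i-1}\|,$$

*and put $x_n^i=x_n^{i-1}-v_n^i$. Set $x_{n+1}=x_n^d$.*

**Theorem 3.3.** *Fix $d\ge2$ and $\delta\in(0,1)$. Let $\mathcal R_N$ be the supremum of $\max_i\|v_N^i\|$ over all Hilbert spaces, all operators with a common zero within distance $1$ of $x_0$, and all runs of Algorithm 3.2. There are $c,C>0$, depending only on $d$ and $\delta$, such that for all large $N$,*

$$c(\log N)^{-\log_2(1/\delta)}\le\mathcal R_N\le C(\log N)^{-\log_2(1/\delta)}.$$

*Proof.* For one step with input $x$, put $r=x-y$ and $e=v-r$, so that $\|e\|\le\delta\|r\|$. Two steps with the same operator satisfy

$$\|\Delta x-\Delta v\|^2=\|\Delta x\|^2-2\langle\Delta v,\Delta y\rangle-\|\Delta r\|^2+\|\Delta e\|^2,$$

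and $\langle\Delta v,\Delta y\rangle\ge0$. Let $r_n$ and $e_n$ collect these vectors over the $n$-th cycle. Conditions (a) and (b) of Lemma 2.3 follow. Comparison with a common zero gives $(1-\delta^2)\sum_n\|r_n\|^2\le1$. Lemma 2.3, centered at $N$ with $\Lambda=N$, now bounds $\|r_N\|$. Since $\|v_N^i\|\le2\|r_N\|$, the upper estimate follows.

For the lower estimate we may take $d=2$, the other operators being zero. Apply Lemma 2.5 with the given $\delta$, $\varepsilon=1/2$ and $M=N$. For $0\le n\le N$ put $\xi_n=Q^{N-n}\xi^*$, $t_n=e^{(N-n)/N}$ and

$$\mathbf p_n=(p(\xi_n),2t_n),\qquad\boldsymbol\rho_n=\big(\sqrt{2/N}\,t_n,\rho(\xi_n)\big),\qquad\mathbf s_n=s(\xi_n),\qquad x_n=(\mathbf p_n,\boldsymbol\rho_n,0).$$

By (7), $\|\mathbf s_n\|\le\delta\min\{\|\boldsymbol\rho_{n-1}\|,\|\boldsymbol\rho_n\|\}$ for $n\ge1$.

Let $T_1$ be the normal cone operator of the subspace $\{(\mathbf p,0,0)\}$. For the first step from $x_{n-1}$, choose

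$$y=(\mathbf p_{n-1},0,0),\qquad v=(0,\boldsymbol\rho_{n-1},-\mathbf s_n).$$

This choice is admissible and leads to $(\mathbf p_{n-1},0,\mathbf s_n)$. For the second step choose

$$y=(\mathbf p_n,\boldsymbol\rho_n,\mathbf s_n),\qquad v=(\mathbf p_{n-1}-\mathbf p_n,-\boldsymbol\rho_n,\mathbf s_n).$$

Its error is $\|\mathbf s_n\|\le\delta\|\boldsymbol\rho_n\|$, so the error condition holds, and the step leads to $x_n$.

The pairs $(y,v)$ of the second step depend linearly on $(\xi_n,t_n)$. By (4), any two of them satisfy

$$\langle\Delta v,\Delta y\rangle\ge\big(4(e^{1/N}-1)-2/N\big)(\Delta t)^2\ge0,$$

and the same holds when one pair is $(0,0)$. Let $T_2$ be a maximal monotone extension of these pairs and $(0,0)$. Then $0$ is a common zero and $\|x_0\|\le C$.

From $x_N$ onward use exact resolvent steps. Then $\|v_N^1\|=\|\boldsymbol\rho_N\|\ge\rho_J(\xi^*)$. After rescaling, (8) gives the lower estimate. □

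In Theorem 3.3 the errors are chosen by an adversary. Our last result shows that the ordinary extragradient step produces the same behavior.

**Theorem 3.4.** *Let $d\ge2$ and $\eta\in(0,1)$. Let $F_1,\dots,F_d$ be monotone $1$-Lipschitz operators on a Hilbert space, with a common zero within distance $1$ of $x_0$. Put*

$$E_i(x)=x-\eta F_i(x-\eta F_i(x)),\qquad x_{n+1}=E_d\cdots E_1(x_n).$$

*Then, for $N\ge2$,*

$$\max_i\|F_i(x_N)\|\le C(\log N)^{-\log_2(1/\eta)}.$$

*Conversely, for every large $N$ there is such an instance, with $F_2,\dots,F_d$ linear, for which*

$$\|F_1(x_N)\|\ge c(\log N)^{-\log_2(1/\eta)-C_0}.$$

*Here $c,C>0$ depend only on $d$ and $\eta$, and $C_0$ is an absolute constant.*

*Proof.* The step $E_i$ is a step of Algorithm 3.2 with $T_i=\eta F_i$, $y=x-\eta F_i(x)$ and $\delta=\eta$. Lipschitz continuity gives $\|F_i(x_N)\|\le C\|r_N\|$. The upper estimate thus follows from the proof of Theorem 3.3.

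For the converse, let $F_i=0$ for $i>2$. Use Step 1 of the proof of Theorem 3.2 with $b=1/100$, $\iota=0$, $h=\eta$ and $M=N$. Put $F_1=A^*FA$, so that $E_1=I-\eta A^*G_0A$. For $(\xi,t)\in\mathcal E\times\mathbb R$ define

$$y=Y(\xi)+t\big(\sqrt{2/N}\,o+q\big),\qquad v=V(Q\xi)+e^{1/N}t\big(\sqrt{2/N}\,o'+q\big).$$

For large $N$ we have $\|e^{1/N}o'-o\|\le1/10$. The terms involving $t$ then contribute at least $t^2/(2N)$ to $\langle v-y,y\rangle$, and at most $t^2/(10N)$ to $\|v-y\|^2$. Together with (18), this gives, for large $N$,

$$\langle v-y,y\rangle\ge3\|v-y\|^2,\qquad\|v-y\|\le k\|y\|\le k\|v\|,\qquad k=\eta/50 .$$

Hence $D_0v=v-y$ defines a bounded linear map $D_0:\mathcal M\to H_1$, where $\mathcal M$ is the closure of the subspace of all such $v$. It satisfies $\|D_0\|\le k$ and $\langle D_0v,v\rangle\ge4\|D_0v\|^2$.

For $x=x'+x''$ with $x'\in\mathcal M$ and $x''\perp\mathcal M$, put $Dx=D_0x'-D_0^*x''+kx''$. Then

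$$\langle Dx,x\rangle\ge4\|D_0x'\|^2+k\|x''\|^2,\qquad\|Dx\|^2\le2\|D_0x'\|^2+4k^2\|x''\|^2 .$$

Thus $\|D\|\le\eta/25$ and $\langle Dx,x\rangle\ge2\|Dx\|^2$. The last inequality means $\|I-4D\|\le1$, so it holds for $D^*$ too. Consequently

$$|\langle D^jx,x\rangle|\le\|D\|^{j-2}\|Dx\|\,\|D^*x\|\le\tfrac12\|D\|^{j-2}\langle Dx,x\rangle,\qquad j\ge2. \tag{23}$$

Define $F_2$ by the power series

$$\eta F_2=\tfrac12\big(I-(I-4D)^{1/2}\big)=D+D^2+2D^3+\cdots.$$

For $j\ge2$, the coefficient of $D^j$ is a Catalan number and is at most $4^{j-2}$. Since $\sum_{j\ge2}(4\|D\|)^{j-2}\le2$, inequality (23) shows that $F_2$ is monotone. The same series gives $\|F_2\|\le1$. Moreover, $\eta F_2-\eta^2F_2^2=D$. Hence $E_2=I-D$, which maps each $v$ to the corresponding $y$.

Let $x_n$ be the vector $y$ belonging to $(\xi_n,e^{(N-n)/N})$. By (16), the corresponding $v$ is $E_1(x_{n-1})$. Therefore $x_n=E_2E_1(x_{n-1})$ for $1\le n\le N$. The origin is a common zero, $\|x_0\|\le C$, and $\|F_1(x_N)\|\ge b\rho_J(\xi^*)/2$. Both operators are positively homogeneous, so we may rescale the orbit. By (8), the lower estimate holds with $C_0=\log_2(8/(\vartheta b))$. □

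**Remark 3.1.** *The slow rate concerns the last iterate. Summing (13) and using (14) gives*

$$\min_{N/2\le n<N}\operatorname{Res}(x_n)\le CR\sqrt{\nu_N}.$$

*For polynomially decaying $\lambda_n$, returning the iterate with the smallest residual therefore restores a polynomial rate.*

**Remark 3.2.** *Suppose that $\lambda_n=0$ and that both Ishikawa operators are nonexpansive, as happens when $\varphi$ and $\psi$ are affine. Then $\|x_{n+1}-x_n\|$ is nonincreasing and square summable, and (13) gives $\operatorname{Res}(x_N)\le CRN^{-1/4}$. The logarithmic rate is thus caused by the failure of nonexpansiveness.*

**Remark 3.3.** *The exact exponent is determined only in Theorem 3.3. In Theorems 3.2 and 3.4 there remain additive gaps, and our constants $C_L$ and $C_0$ are large. The lower bounds are asymptotic and make no claim in a fixed finite dimension. The upper bounds require the relaxation parameters to be constant in $n$.*
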